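# Lower Bounds for Sparse Submodular Function Minimization, with a Nearly Matching Algorithm for Bounded Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axelrod, Liu, and Sidford showed that an integer-valued submodular function on $n$ elements, with range $[-M,M]$ and an $s$-sparse minimizer, can be minimized with $\tilde O(sM^2)$ evaluations. We study how far this bound can be improved. We prove that randomized algorithms need $\Omega(sM/\log M)$ evaluations whenever $n\ge 2sM$. We then give an algorithm making $\tilde O(sB^2)$ evaluations, where $B$ bounds the Euclidean norm of the subgradients of the Lovász extension. When $n$ is a large enough polynomial in $s$ and $B$, this is optimal up to logarithmic factors. In that regime, the query complexity for functions with marginal values bounded by a constant is $\tilde\Theta(sM)$.

For unrestricted marginals we prove the upper bound $\tilde O(sM\sqrt{\min\{s,M\}})$, which leaves a gap. Both algorithms enumerate all $s$-sparse sets, so they improve the number of evaluations and not the running time.

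## 1 Introduction

A function $f$ on subsets of $[n]$ is *submodular* if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$. In submodular function minimization (SFM), we seek a set of least value using few calls to an evaluation oracle. Throughout, $f$ is integer-valued, $f(\emptyset)=0$, and $|f|\le M$.

In general SFM requires $\Omega(n)$ calls [Har08, CLSW17]. Axelrod, Liu, and Sidford [ALS20, Theorem 2] showed that fewer suffice when some minimizer has at most $s$ elements. Their algorithm makes $\tilde O(sM^2)$ calls, where $\tilde O$ hides polynomials in $\log n$ and $\log M$. It was the first sublinear algorithm for SFM.

The factor $s$ in this bound is necessary, since an arbitrary instance on $s$ elements is $s$-sparse. The factor $M^2$ is the variance of a stochastic subgradient, and it is less clear how much of it belongs to the problem. We show that one factor of $M$ is necessary and that the second is not.

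### 1.1 Our results

For a permutation $P$, let $g^P$ be the vector of marginal values of $f$ along $P$. These vectors are subgradients of the Lovász extension. We write $B\ge1$ for a given upper bound on $\max_P\|g^P\|_2$. One can always take $B^2=5M^2$. If all marginal values lie in $[-w,w]$, one can take $B^2=3wM$.

**Theorem 1 (Lower bound).** *Let $s\ge1$ and $M\ge16$. Consider a randomized algorithm that, with probability at least $2/3$, minimizes any integer-valued submodular $f$ with $|f|\le M$ and an $s$-sparse minimizer. In the worst case it makes*

- *$\Omega(sM/\log M)$ oracle calls if $n\ge2sM$, and*
- *$\Omega(sM)$ oracle calls if $n\ge sM^5$.*

*If $s\ge4\log_2M$ or $n\ge sM^5$, these bounds hold even for functions with marginal values in $\{-1,0,1\}$ and $B^2=2M$.*

Our main algorithm matches the lower bound on this last class. Below, w.h.p. means with probability $1-1/\mathrm{poly}(n)$.

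**Theorem 2 (Upper bound for short subgradients).** *An integer-valued submodular function with an $s$-sparse minimizer and $\max_P\|g^P\|_2\le B$ can be minimized w.h.p. with $sB^2\,\mathrm{poly}(\log n,\log B)$ oracle calls.*

Apply Theorem 1 with $M=\lfloor B^2/2\rfloor$. For $B^2\ge32$, the two theorems show that the query complexity is $\tilde\Theta(sB^2)$ whenever $n\ge sB^{10}$. If $s\ge 8\log_2B$, then $n\ge sB^2$ is enough.

Theorem 2 recovers the query bound of [ALS20] for every function, and improves it to $\tilde O(sM)$ for constant marginals. An example with marginals in $\{-1,0,1\}$ is the matroid intersection dual $r_1(S)+r_2([n]\setminus S)-r_2([n])$.

A second algorithm needs no assumption on the marginals.

**Theorem 3 (General upper bound).** *An integer-valued submodular function with $|f|\le M$ and an $s$-sparse minimizer can be minimized w.h.p. with $\tilde O(sM\sqrt{\min\{s,M\}})$ oracle calls.*

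These results have two limitations. First, the algorithms of Theorems 2 and 3 take $n^{O(s)}\mathrm{poly}(M,B)$ time, whereas that of [ALS20] takes pseudopolynomial time. Second, for unrestricted marginals we do not close the gap of $\sqrt{\min\{s,M\}}$. Our last result shows what raising the lower bound would involve.

**Theorem 4 (Reducing the ground set).** *Under the assumptions of Theorem 3, $\tilde O(sM)$ oracle calls and $\mathrm{poly}(n,M)$ time suffice to find, w.h.p., a set of at most $2sM$ elements that contains an $s$-sparse minimizer.*

Consequently, a lower bound of $(sM)^{1+c}$ with $c>0$ and $n=\mathrm{poly}(sM)$ would give a lower bound of $N^{1+c-o(1)}$ for general SFM on $N=2sM$ elements. We know of no such bound.

### 1.2 Previous Work

Chakrabarty, Lee, Sidford, and Wong [CLSW17] solved the sparse problem with $\tilde O(n+sM^3)$ calls, and [ALS20] improved this to $\tilde O(sM^2)$. Graur, Jiang, and Sidford [GJS23] later obtained $\tilde O(n\,\mathrm{poly}(s))$ calls with no dependence on $M$. They list [ALS20] as the best sparse pseudopolynomial bound, and we know of no later improvement. Their algorithm, run after Theorem 4, makes $\tilde O(M\,\mathrm{poly}(s))$ calls.

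For general SFM, the deterministic lower bounds include $\Omega(n)$ [Har08], $2n$ [GPRW20], and $\Omega(n\log n)$ [CGJS22]. A randomized $\Omega(n)$ bound appears in [CLSW17]. Restricted to $s$ elements, these give bounds that are nearly linear in $s$ and have no polynomial dependence on $M$.

| Integer-valued class | Previous sublinear bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Range $M$, constant marginals | $\tilde O(sM^2)$ | $\tilde O(sM)$ | $\Omega(sM)$ |
| Subgradient norm $B$ | $\tilde O(sB^4)$ | $\tilde O(sB^2)$ | $\Omega(sB^2)$ |
| Range $M$ | $\tilde O(sM^2)$ | $\tilde O(sM\sqrt{\min\{s,M\}})$ | $\Omega(sM)$ |

**Table 1:** Oracle calls for functions with an $s$-sparse minimizer. The previous bounds follow from [ALS20], using $|f|\le B^2$ in the second row. The lower bounds assume $n\ge sM^5$, or $n\ge sB^{10}$ in the second row.

We borrow several ideas:

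- The gadget in our lower bound is the hard function of [CLSW17].
- Finding gradient changes of known sign by binary search is also from [CLSW17].
- Our initialization is the procedure sketched in [ALS20, Remark 4.2].
- Exchanging adjacent elements of a permutation is the basic move of combinatorial SFM algorithms [BCT85, IFF01].
- Discarding candidates follows the halving algorithm [Lit88], and the proof of Theorem 4 resembles Clarkson's method [Cla95].
- Treating heavy coordinates separately is familiar from sketching [CCF02].

### 1.3 Organization

Section 1.4 outlines the proofs and Section 2 contains preliminaries. Sections 3, 4, 5, and 6 prove Theorems 1, 2, 3, and 4, respectively. Appendix A proves two lemmas on computing subgradients.

### 1.4 Overview

For the lower bound, we add $M$ gadgets on disjoint ground sets, each hiding a set of size $s$. Just one gadget takes a negative value, and it behaves like the others until its hidden set is queried. An algorithm must therefore find a constant fraction of all $M$ hidden sets, although it outputs only one.

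For the upper bounds, we keep a list of candidate minimizers and the best value $\lambda$ seen so far. A subgradient $g$ rules out every candidate $S$ with $g(S)\ge\lambda$. If we sort the elements by their frequency in the list, then either some prefix improves $\lambda$ or the average of $g(S)$ is at least $\lambda$. However, that average may come from a $1/M$ fraction of candidates with very large values. Paying $\tilde O(M)$ calls for so little progress gives $\tilde O(sM^2)$ again.

Our main algorithm instead changes the subgradient by one exchange at a time. Each exchange costs $O(\log n)$ calls, and candidates are removed as soon as they are ruled out. The difficulty is that many exchanges may be spent on elements of almost equal frequency. We avoid this by ranking each element by its frequency *plus* a multiple of its subgradient entry. An element that has just moved forward then resists moving back. The corresponding potential contains a negative multiple of $\|g\|_2^2$, and every exchange lowers it by a fixed amount.

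Our second algorithm uses the fact that very large values of $g(S)$ can be detected from a coarse estimate of $g$. It computes coarse estimates often and precise estimates rarely.

## 2 Preliminaries

**Notation.** We assume $n\ge2$. For $y\in\mathbb R^n$, let $y(S)=\sum_{i\in S}y_i$. We write $\mathbf 1_S$ for the indicator vector of $S$, $e_i$ for a standard basis vector, and $f(i\mid S)=f(S\cup\{i\})-f(S)$. To *move $A$ to the front* of a permutation is to place $A$ before its complement, keeping the order within each part.

**Subgradients.** For a permutation $P$, let $g^P_i=f(i\mid\{j: j\text{ precedes }i\text{ in }P\})$. This is an integer vector whose entries sum to $f([n])$. The following facts are standard [Edm70, CLSW17].

**Lemma 2.1.** *For every permutation $P$:*

1. *$g^P(S)\le f(S)$ for all $S$, with equality when $S$ is a prefix of $P$.*
2. *The positive entries of $g^P$ sum to at most $M$, and the negative entries sum to at least $-2M$.*
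3. *Moving $A$ to the front weakly increases the entries in $A$ and weakly decreases all other entries.*

Part 2 gives $\|g^P\|_1\le3M$ and the values of $B$ stated in Section 1.1. Conversely, if $S$ is a prefix of $P$, then integrality gives $|f(S)|\le\|g^P\|_1\le\|g^P\|_2^2$. Thus we may always take $M\le B^2$.

**Computing subgradients.** The next two lemmas are proved in Appendix A.

**Lemma 2.2** (after [ALS20]). *With $\tilde O(M)$ oracle calls we can find, w.h.p., a permutation $P$ together with $g^P$.*

**Lemma 2.3.** *Given $P$ and $g^P$, the subgradient obtained by moving a set to the front can be computed with $O(M\log n)$ calls. For any permutation $Q$, the vector $g^Q$ can be computed with $O(M\log^2n)$ calls.*

## 3 A Lower Bound for Functions with Sparse Minimizer

For a nonempty proper subset $R$ of a ground set $V$, define
$$
h_R(S)=\mathbf 1[S\not\subseteq R\text{ and }R\not\subseteq S],
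\qquad
h_R^-(S)=h_R(S)-\mathbf 1[S=R].
$$
The second function is the one used in [CLSW17]. For $i\notin S$, the marginal values are as follows.

| | $i\notin R$ | $i\in R$ |
|---|---|---|
| $h_R$ | $\mathbf 1[S\subsetneq R]$ | $-\mathbf 1[S\supsetneq R\setminus\{i\}]$ |
| $h_R^-$ | $\mathbf 1[S\subseteq R]$ | $-\mathbf 1[S\supseteq R\setminus\{i\}]$ |

All four expressions are nonincreasing in $S$, so both functions are submodular. Along any permutation, only the first element outside $R$ and the last element of $R$ can have nonzero marginals.

**Lemma 3.1.** *Let $M\ge16$, $b=\lfloor n/M\rfloor$, and $N=\binom bs\ge M^4$. Any algorithm as in Theorem 1 makes $\Omega(M\log N/\log M)$ calls. This holds even if it only has to succeed on functions with marginals in $\{-1,0,1\}$ and $B^2=2M$.*

*Proof.* Fix disjoint blocks $V_1,\dots,V_M\subseteq[n]$ of size $b$. Independently choose uniform $s$-subsets $R_j\subseteq V_j$ and a uniform index $J\in[M]$. Define
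$$
f_R(S)=\sum_{j=1}^M h_{R_j}(S\cap V_j),
\qquad
f_{R,J}(S)=f_R(S)-\mathbf 1[S\cap V_J=R_J].
$$
The function $f_{R,J}$ is submodular, has values in $[-1,M]$, and has marginals in $\{-1,0,1\}$. Each of its vectors $g^P$ has at most $2M$ nonzero entries. Its minimum is $-1$, attained at the $s$-sparse set $R_J$.

Say that $S$ *hits* block $j$ if $S\cap V_j=R_j$. Every minimizer of $f_{R,J}$ hits block $J$.

By averaging, it suffices to consider a deterministic algorithm. At the cost of one more call, assume that it queries its output. Suppose that it makes at most
$$
q\le\frac{M\log_2N}{16\log_2(M+1)}
$$
queries. Its runs on $f_R$ and $f_{R,J}$ coincide until a query hits block $J$. Let $H$ be the number of blocks hit during the run on $f_R$. That run does not depend on $J$, so the success probability is at most
$$
\mathbb E[H]/M\le \tfrac12+\Pr[H\ge M/2].
$$

Since $f_R$ takes at most $M+1$ values, at most $(M+1)^q$ lists of queries can occur. A fixed list hits each block with probability at most $q/N$, independently across blocks. Also $q\le\sqrt N$, because $M\le N^{1/4}$ and $(\log_2N)/16\le N^{1/4}$. Since $N\ge2^{16}$, a union bound over lists and sets of blocks gives
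$$
\Pr[H\ge M/2]\le(M+1)^q\,2^M\,(q/N)^{M/2}
\le N^{M/16}N^{M/16}N^{-M/4}<\tfrac16 .
$$
The success probability is therefore below $2/3$. ∎

*Proof of Theorem 1.* We use $N\ge(b/s)^s$. If $n\ge sM^5$, then $N\ge M^{4s}$ and Lemma 3.1 gives $\Omega(sM)$. If $n\ge2sM$ and $s\ge4\log_2M$, then $N\ge2^s\ge M^4$ and the lemma gives $\Omega(sM/\log M)$.

In the remaining case $s<4\log_2M$, so a bound of $\Omega(M)$ suffices. Write $S'=S\cap[M]$. For a uniform $i\in[M]$, let
$$
f_i(S)=M\cdot\mathbf 1[S'\not\subseteq\{i\}]-|S'|.
$$
This function is submodular, has values in $[-1,M]$, and is minimized exactly when $S'=\{i\}$. Everywhere else it equals $M\cdot\mathbf 1[S'\ne\emptyset]-|S'|$, which does not depend on $i$. A deterministic algorithm making $q$ queries, including its output, therefore succeeds with probability at most $q/M$. ∎

## 4 SFM for Functions with Short Subgradients

We prove a more general statement, in which the sparse sets are replaced by an arbitrary family.

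**Theorem 5.** *Let $f$ be integer-valued and submodular with $\max_P\|g^P\|_2\le B$, and let $\mathcal F$ be a given nonempty family of sets. Given one pair $(P,g^P)$, Algorithm 1 deterministically finds a set $T$, not necessarily in $\mathcal F$, with $f(T)\le\min_{S\in\mathcal F}f(S)$. It makes $O(B^2\log(2B|\mathcal F|)\log n)$ oracle calls.*

Theorem 2 follows by letting $\mathcal F$ consist of all sets of size at most $s$, so that $|\mathcal F|\le(n+1)^s$. The initial pair comes from Lemma 2.2 with $M=\lfloor B^2\rfloor$.

### 4.1 Finding one exchange

**Lemma 4.1.** *Given $P$, $g=g^P$, and a set $L$ with $g(L)<f(L)$, we can find with $O(\log n)$ calls a permutation $P'$, elements $i\in L$ and $j\notin L$, and an integer $a\ge1$ such that*
$$g^{P'}=g+a(e_i-e_j).$$

*Proof.* Let $L_t$ consist of the first $t$ elements of $L$ in the order $P$, and put $\epsilon(t)=f(L_t)-g(L_t)\ge0$. We have $\epsilon(0)=0$ and $\epsilon(|L|)>0$. Binary search therefore finds $t$ with $\epsilon(t-1)=0<\epsilon(t)$. Let $A=L_{t-1}$, and let $i$ be the element of $L_t\setminus A$.

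Move $A$ to the front. The entries in $A$ weakly increase, but their new sum is $f(A)=g(A)$, so they do not change. The other entries weakly decrease and the total is fixed, so they do not change either.

The predecessors of $i$ are now the elements of $A$, followed by some elements $b_1,\dots,b_r\notin L$. Put $\phi(y)=f(i\mid A\cup\{b_1,\dots,b_y\})$. This function is nonincreasing, with $\phi(0)=g_i+\epsilon(t)>g_i$ and $\phi(r)=g_i$. A second binary search finds $y$ with $\phi(y-1)>\phi(y)=g_i$.

Move $i$ to just after $b_y$. Its entry is unchanged and no other entry increases, so the subgradient is still $g$. Finally, exchange $i$ with $j=b_y$ to obtain $P'$. Only these two entries change, and the entry of $i$ increases by $a=\phi(y-1)-g_i\ge1$. ∎

### 4.2 The exchange algorithm

The algorithm maintains a pair $(P,g)$ with $g=g^P$, a set $T$ with value $\lambda=f(T)$, and a list $\mathcal A\subseteq\mathcal F$ of candidates. The following quantities always refer to the current state and require no oracle calls:
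$$
c=\sum_{S\in\mathcal A}\mathbf 1_S,
\qquad
\Psi=\sum_{S\in\mathcal A}\bigl(\lambda-g(S)\bigr).
$$

**Algorithm 1:** ExchangeSFM$(f,\mathcal F,B,P,g)$

1. Set $T\leftarrow\emptyset$, $\lambda\leftarrow0$, and $\mathcal A\leftarrow\{S\in\mathcal F:g(S)<0\}$.
2. If $\mathcal A=\emptyset$, return $T$. Otherwise start a *phase*, setting $\Psi_0\leftarrow\Psi$ and $\beta\leftarrow\Psi_0/(2B^2)$.
3. If $\Psi\le\Psi_0/2$, go to line 2.
4. Put $v=c+\beta g$. Choose a level set $L=\{i:v_i>\theta\}$ with $g(L)<\lambda$, and query $f(L)$.
5. If $f(L)<\lambda$, set $T\leftarrow L$ and $\lambda\leftarrow f(L)$, remove all $S$ with $g(S)\ge\lambda$ from $\mathcal A$, and go to line 3.
6. Apply Lemma 4.1 to $L$, obtaining $P'$ and $g'=g+a(e_i-e_j)$.
7. Remove $\mathcal K=\{S\in\mathcal A:g'(S)\ge\lambda\}$ from $\mathcal A$.
8. If $|\mathcal K|\le\beta$, set $(P,g)\leftarrow(P',g')$. In either case, go to line 3.

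**Description of Algorithm 1.** Line 4 finds a set on which $g$ predicts an improvement. If the improvement is real, line 5 records it. Otherwise $g(L)<\lambda\le f(L)$, so Lemma 4.1 applies. We call lines 6–8 an *exchange step*. The new subgradient is always used to remove candidates, but it is adopted only if it removes few of them.

**Analysis of Algorithm 1.** Two invariants hold whenever line 2 or line 3 is reached.

- Every $S\in\mathcal A$ has $g(S)\le\lambda-1$. This follows from lines 1, 5, and 7 and integrality.
- Every $S\in\mathcal F\setminus\mathcal A$ has $f(S)\ge\lambda$. This follows from Lemma 2.1(1), since $\lambda$ never increases.

We first check that line 4 can be carried out.

**Lemma 4.2.** *If $\Psi>\Psi_0/2$, then some level set $L$ of $v$ has $g(L)<\lambda$.*

*Proof.* Let $m=|\mathcal A|>0$, and let $u_i$ be the point of $[0,m]$ closest to $v_i$. Since $c_i\in[0,m]$, we have $|u_i-c_i|\le\beta|g_i|$. Hence
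$$
\int_0^m g(\{i:v_i>\theta\})\,d\theta
=g^\top u
\le g^\top c+\beta B^2
=\lambda m-\Psi+\frac{\Psi_0}{2}
<\lambda m .
$$
The integrand is therefore less than $\lambda$ for some $\theta$. ∎

Within a phase, we use the potential
$$
\Phi=\Psi-\frac\beta2\|g\|_2^2 .
$$

**Lemma 4.3.** *Line 5 does not increase $\Phi$, and each exchange step decreases $\Phi$ by at least $\beta$.*

*Proof.* Line 5 leaves $g$ unchanged. Each term of $\Psi$ is positive beforehand, and is either lowered or removed.

Now consider an exchange step. If $|\mathcal K|>\beta$, then $g$ is unchanged and more than $\beta$ terms, each at least $1$, leave $\Psi$.

Suppose instead that $|\mathcal K|\le\beta$, so that $g'$ is adopted. Let $\mathcal A,c,v,\Psi,\Phi$ denote the values before the step, and $\Psi',\Phi'$ the values after it. Each $S\in\mathcal K$ satisfies $g'(S)\le g(S)+a\le\lambda+a-1$. Therefore
$$
\Psi'=\sum_{S\in\mathcal A}\bigl(\lambda-g'(S)\bigr)+\sum_{S\in\mathcal K}\bigl(g'(S)-\lambda\bigr)
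\le\Psi-a(c_i-c_j)+(a-1)\beta .
$$
Also $\|g'\|_2^2=\|g\|_2^2+2a(g_i-g_j)+2a^2$. Combining these gives
$$
\Phi'-\Phi\le-a(v_i-v_j)-\beta(a^2-a+1).
$$
Since $i\in L$ and $j\notin L$, we have $v_i>v_j$. Since $a\ge1$, the right side is at most $-\beta$. ∎

*Proof of Theorem 5.* At the start of a phase, $\Phi\le\Psi_0$. Just before any exchange step of that phase,
$$\Phi>\Psi_0/2-\beta B^2/2=\Psi_0/4.$$
By Lemma 4.3, the phase has at most $1+3\Psi_0/(4\beta)=1+\tfrac32B^2$ exchange steps.

Initially $\Psi\le B^2|\mathcal F|$, because $\|g\|_1\le B^2$. Each phase at least halves $\Psi$, and $\Psi\ge1$ while $\mathcal A$ is nonempty. There are thus at most $1+\log_2(B^2|\mathcal F|)$ phases.

Line 5 lowers $\lambda$ at most $B^2$ times in total, and each exchange step costs $O(\log n)$ calls. This proves termination and the query bound. At termination $\mathcal A$ is empty, so the second invariant gives $f(T)\le\min_{S\in\mathcal F}f(S)$. ∎

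## 5 SFM for Functions with Arbitrary Marginals

In this section we prove Theorem 3. Let $\mathcal F$ be the family of sets of size at most $s$, and put
$$\kappa=\sqrt{\min\{s,M\}},\qquad W=3M\lceil\log_2n\rceil.$$
Fix a pair $(P,g^P)$ from Lemma 2.2.

### 5.1 Estimating a subgradient

The samplers of [CLSW17, ALS20] compare two permutations that differ in a few elements. We need one that works for an arbitrary permutation.

**Lemma 5.1.** *After $\tilde O(M)$ calls of preprocessing, the following can be done for any permutation $Q$. Using $O(\log n)$ calls, we can sample a vector $\mathbf d$, equal to $0$ or of the form $e_i-e_j$, such that $g^Q=g^P+W\,\mathbb E[\mathbf d]$.*

*Proof.* Recursively halve $P$ into a binary tree of intervals of depth $\lceil\log_2n\rceil$. For an internal node $I$, let $I_1,I_2$ be its left and right children, and let $Z$ be the set of elements preceding $I$. Define
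$$
m_I=f(Z\cup I_1)+f(Z\cup I_2)-f(Z)-f(Z\cup I)\ge0 .
$$
Fix a depth, and let $P'$ be obtained from $P$ by exchanging the two children of every internal node at that depth. Then $m_I=(g^{P'}-g^P)(I_2)$ for each of these nodes. Lemma 2.3 computes all these numbers, and by Lemma 2.1(2) they sum to at most $3M$. Doing this at every depth is the preprocessing. In particular, $\sum_Im_I\le W$.

Now sort $P$ into $Q$ by merge sort on this tree. At node $I$, the children have already been sorted according to $Q$, say as $a_1,\dots,a_p$ and $b_1,\dots,b_r$. Merge them by adjacent exchanges, in which $b_y$ passes $a_x$ exactly when $b_y$ precedes $a_x$ in $Q$. Put
$$F(x,y)=f(Z\cup\{a_1,\dots,a_x\}\cup\{b_1,\dots,b_y\}).$$
When $b_y$ passes $a_x$, the elements before the pair are those of $Z$, together with $a_1,\dots,a_{x-1}$ and $b_1,\dots,b_{y-1}$. The subgradient therefore changes by $w_{xy}(e_{b_y}-e_{a_x})$, where
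$$
w_{xy}=F(x,y-1)+F(x-1,y)-F(x-1,y-1)-F(x,y)\ge0 .
$$
The sum of $w_{xy}$ over a rectangle of indices telescopes to four values of $F$. Over all $(x,y)$ the sum is $m_I$, whatever $Q$ is.

To sample, choose $I$ with probability $m_I/W$, and output $0$ with the remaining probability. Then choose $(x,y)$ with probability $w_{xy}/m_I$ by repeatedly halving the rectangle, which takes $O(\log n)$ calls. Output $e_{b_y}-e_{a_x}$ if $b_y$ precedes $a_x$ in $Q$, and $0$ otherwise. Then $W\,\mathbb E[\mathbf d]$ is the sum of all changes made during the sort, which is $g^Q-g^P$. ∎

**Lemma 5.2.** *Let $Q$ be a permutation, $1\le\Delta\le2M$, and $0<\delta\le1/2$. After the preprocessing, $\tilde O((\kappa M/\Delta)\log(1/\delta))$ calls suffice to compute numbers $\tilde g(S)$ such that, for each fixed $S\in\mathcal F$,*
$$
\Pr\bigl[\,|\tilde g(S)-g^Q(S)|\ge\Delta/2\,\bigr]\le\delta .
$$

*Proof.* If $s>M$ and $\Delta\le\sqrt M$, then $\kappa M/\Delta\ge M$, and we compute $g^Q$ exactly by Lemma 2.3. Otherwise set
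$$
k=\left\lceil\min\left\{\frac{16W^2}{\Delta^2},\ \frac{4W\sqrt s}{\Delta}\right\}\right\rceil .
$$
We have $k=\tilde O(\kappa M/\Delta)$. This follows from the second term if $s\le M$, and from the first term if $s>M$ and $\Delta>\sqrt M$.

Draw $k$ samples from Lemma 5.1, and let $H$ be the union of their supports. For each of the at most $2k$ elements $i\in H$, compute $\mathbf y_i=g^Q_i$ with two calls. Then draw fresh samples $\mathbf d^1,\dots,\mathbf d^k$ and set
$$\mathbf y_i=g^P_i+\frac Wk\sum_{t=1}^k\mathbf d^t_i\qquad\text{for }i\notin H.$$

Conditioned on $H$, the estimate $\mathbf y(S)$ is unbiased. Let $p_i=\Pr[\mathbf d_i\ne0]$. The variable $\mathbf d(S\setminus H)$ lies in $\{-1,0,1\}$ and is nonzero with probability at most $\sum_{i\in S\setminus H}p_i$. Moreover,
$$
\mathbb E\sum_{i\in S\setminus H}p_i=\sum_{i\in S}p_i(1-p_i)^k\le\frac sk .
$$
Consequently
$$
\mathbb E\bigl[(\mathbf y(S)-g^Q(S))^2\bigr]\le\frac{W^2}{k}\min\Bigl\{1,\frac sk\Bigr\}\le\frac{\Delta^2}{16}.
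$$
By Chebyshev's inequality, the error is at least $\Delta/2$ with probability at most $1/4$. Let $\tilde g(S)$ be the median of $\mathbf y(S)$ over $O(\log(1/\delta))$ independent repetitions. ∎

### 5.2 The sampling algorithm

The algorithm takes an integer target $\tau\in[-M,-1]$ and searches for a set of value at most $\tau$. Let $\mathcal D$ be the set of powers of two in $[1,2M]$, and put
$$K=\lceil8M\ln(10|\mathcal F|)\rceil,\qquad \delta=\frac1{10K|\mathcal D|}.$$

**Algorithm 2:** SampleSFM$(f,s,\tau)$

1. Set $\mathcal A\leftarrow\mathcal F$. Repeat lines 2–4 for $K$ iterations, stopping early if $\mathcal A$ becomes empty.
2. Let $x=\frac1{|\mathcal A|}\sum_{S\in\mathcal A}\mathbf 1_S$, and let $Q$ list the elements in nonincreasing order of $x$.
3. Choose $\theta\in[0,1]$ uniformly and query $L=\{i:x_i>\theta\}$. If $f(L)\le\tau$, return $L$.
4. Independently for each $\Delta\in\mathcal D$, with probability $\Delta/(2M)$, apply Lemma 5.2 to $(Q,\Delta,\delta)$ and remove all $S$ with $\tilde g(S)\ge\tau+\Delta/2$ from $\mathcal A$.
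5. If no set has been returned, report failure.

**Lemma 5.3.** *Algorithm 2 makes $\tilde O(sM\kappa)$ calls in expectation. If some $S^*\in\mathcal F$ has $f(S^*)\le\tau$, it returns a set with probability at least $4/5$.*

*Proof.* Each scale $\Delta$ costs $\tilde O(\kappa)$ expected calls per iteration, and $K=\tilde O(sM)$. This proves the query bound.

Fix the state at the start of an iteration, and let $\pi=\Pr[f(L)\le\tau]$. The set $L$ is a prefix of $Q$, so $\mathbb E f(L)=(g^Q)^\top x$. The integer $f(L)-\tau$ is always at least $1-M$, and it is at least $1$ with probability $1-\pi$. Writing $X(S)=g^Q(S)-\tau$, we get
$$
\frac1{|\mathcal A|}\sum_{S\in\mathcal A}X(S)=\mathbb E f(L)-\tau\ge1-\pi M. \tag{1}
$$

Each $X(S)$ is an integer that is at most $2M$. If $X(S)\ge1$, some $\Delta\in\mathcal D$ satisfies $X(S)/2<\Delta\le X(S)$. Line 4 removes $S$ whenever that scale is used and its estimate for $S$ is accurate. This has probability at least $\frac{\Delta}{2M}\cdot\frac12\ge\frac{X(S)}{8M}$. The same lower bound holds trivially when $X(S)\le0$. By (1), line 4 removes at least a $(1-\pi M)/(8M)$ fraction of $\mathcal A$ in expectation.

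Let $Y_t$ be the size of $\mathcal A$ after $t$ iterations, with $Y_t=0$ once a set has been returned or $\mathcal A$ is empty. Conditioned on the past,
$$
\mathbb E[Y_{t+1}]\le(1-\pi)\Bigl(1-\frac{1-\pi M}{8M}\Bigr)Y_t\le e^{-1/(8M)}\,Y_t .
$$
Hence $\Pr[Y_K\ge1]\le1/10$.

Finally, $g^Q(S^*)\le\tau$ for every $Q$, so only an inaccurate estimate can remove $S^*$. This happens with probability at most $K|\mathcal D|\delta=1/10$. If $Y_K=0$ and $S^*$ was never removed, then the algorithm returned a set. ∎

*Proof of Theorem 3.* Stop Algorithm 2 if it exceeds ten times the bound on its expected number of calls. For $\tau\ge\min f$, it still succeeds with probability at least $7/10$. Repeating it $O(\log(nM))$ times makes the failure probability $1/\mathrm{poly}(nM)$. For $\tau<\min f$, it never returns a set. Binary search on $\tau$, starting from $f(\emptyset)=0$, finds a minimizer w.h.p. ∎

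## 6 Reducing the Ground Set

*Proof of Theorem 4.* Obtain $(P,g)$ from Lemma 2.2 and set $U=\emptyset$. Repeat the following $s$ times: add every $i$ with $g_i<0$ to $U$, move $U$ to the front, and update $g$ by Lemma 2.3. This makes $\tilde O(sM)$ calls. By Lemma 2.1(2), each round adds at most $2M$ elements, so $|U|\le2sM$.

Let $S^*$ be a minimizer of least cardinality, so that $|S^*|\le s$. Suppose that $S^*\not\subseteq U$ at the start of a round. Since $U$ is a prefix of the current permutation,
$$
g(S^*\setminus U)\le f(S^*\cup U)-f(U)\le f(S^*)-f(S^*\cap U)<0 .
$$
The round therefore adds a new element of $S^*$. After $s$ rounds, $S^*\subseteq U$. ∎

## A Additional Proofs

*Proof of Lemma 2.2.* We fill in the details of [ALS20, Remark 4.2]. Maintain a permutation consisting of a left part $A$, a middle part $C$, and a right part $D$, initially with $C=[n]$. Let $g$ be its subgradient, which we do not know. We keep $g$ positive on $A$ and negative on $D$, so that $|A|+|D|\le3M$. For $X\subseteq C$, put
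$$
\alpha(X)=f(A\cup X)-f(A),\qquad \omega(X)=f((A\cup C)\setminus X)-f(A\cup C).
$$
Both functions are submodular and vanish at $\emptyset$. If either is positive on $X$, it is therefore positive on one of the two halves of $X$. Repeated halving finds a singleton $\{i\}$ on which it is positive, using $O(\log n)$ calls.

If $\alpha(\{i\})>0$, move $i$ to the end of $A$. If instead $\omega(\{i\})>0$, move $i$ to the start of $D$. Either move preserves the invariant, so there are at most $3M$ moves.

A *sweep* tries each $p\in\{2^{-1},\dots,2^{-\lceil\log_2 6M\rceil}\}$. It forms $X$ by including each element of $C$ independently with probability $p$, and tests whether $\alpha(X)>0$ or $\omega(X)>0$. At the first success it makes a move and ends.

By Lemma 2.1(1), $\alpha(X)\ge g(X)$ and $\omega(X)\ge-g(X)$. A test thus succeeds whenever $g(X)\ne0$. Suppose $g$ has $k\ge1$ nonzero entries in $C$. Then $k\le3M$, so some $p$ lies in $(\frac1{4k},\frac1{2k}]$. For that $p$, the set $X$ contains exactly one of these entries with probability $kp(1-p)^{k-1}\ge1/8$.

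Stop after $\Theta(\log(nM))$ consecutive unsuccessful sweeps. By a union bound over the at most $3M+1$ permutations visited, w.h.p. $g$ vanishes on $C$ when we stop. Its entries on $A\cup D$ are then computed with $O(M)$ further calls. The total is $\tilde O(M)$. ∎

*Proof of Lemma 2.3.* Let $P'$ be obtained by moving $A$ to the front, and put $d=g^{P'}-g^P$. By Lemma 2.1, $d$ has at most $6M$ nonzero entries, is nonnegative on $A$, and is nonpositive elsewhere. Both $A$ and its complement are intervals of $P'$.

Since $g^P$ is known, the sum of $d$ over any interval of $P'$ costs two calls. Recursively halve $A$ and its complement, discarding every interval whose sum is zero. There is no cancellation within these intervals, so this finds all nonzero entries of $d$ with $O(M\log n)$ calls.

For an arbitrary $Q$, label each element by its position in $Q$, counted from $0$. For each bit of the labels, from least to most significant, move the elements having a $0$ in that bit to the front. This is radix sort, and it reaches $Q$ after $\lceil\log_2n\rceil$ moves. ∎
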